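# Can Averages Select Good Fishermen? A Short Proof for Regression under Self-Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalavasis, Mehrotra, and Zhou [KMZ26] showed that $k$ linear regressors in $d$ dimensions can be learned from the maximum of their noisy outputs with $\widetilde O(d)\cdot\mathrm{poly}(k,1/\varepsilon)$ samples in $\mathrm{poly}(d,k,1/\varepsilon)+(k\log k)^{O(k)}$ time. We give a short, self-contained proof of this theorem and of the local convergence theorem behind it. The additive term in the running time drops to $2^{O(k)}$.

The proof is built on one reweighted average of the data. Its expectation always lies in the convex hull of the regressors, and a rough guess of a regressor is enough to steer it very close to that regressor. No likelihood, Hessian, or high-order tensor has to be analyzed, and no earlier learning algorithm is used as a black box.

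## 1 Introduction

A data set suffers from self-selection when the outcomes themselves decide which of them gets recorded. In Roy's example [Roy51], each villager hunts or fishes according to which pays better, so nobody sees what a hunter would have earned at sea. In the markets of Fair and Jaffee [FJ72], only the smaller of supply and demand is recorded, with no indication of which it was. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis formulated such examples as the following learning problem.

**Definition 1 (Max Self-Selection; [CDIZ23]).** A sample is a pair $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_k)$ are independent and
$$y=\max_{i\in[k]}y_i,\qquad y_i=\langle w_i^\star,x\rangle+\xi_i .$$
For known constants $0<c\le 1\le C$, every unknown regressor $w_i^\star\in\mathbb R^d$ satisfies

- (Separability) $\|w_i^\star\|^2\ge c+\max_{j\ne i}|\langle w_i^\star,w_j^\star\rangle|$, where an empty maximum is $0$;
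- (Boundedness) $\|w_i^\star\|\le C$.

As in earlier work, $O(\cdot)$ and the degree of $\mathrm{poly}(\cdot)$ may depend on $c$ and $C$.

The algorithm of [CDIZ23] uses a number of samples exponential in $k$. Gaitonde and Mossel [GM24] reduced this to $\widetilde O(d)\cdot\mathrm{poly}(k,1/\varepsilon)$, but their running time grows like $\varepsilon^{-O(k)}$. The main theorem of [KMZ26] removes this dependence by starting stochastic gradient descent on the likelihood from the output of [GM24]. More recently, Zhou [Zho26] obtained polynomial time through implicit tensor decomposition.

### 1.1 Our Contributions

We give an elementary proof of the main theorem of [KMZ26], in a slightly stronger form.

**Theorem 1.1 (Regression under Self-Selection).** Let $\varepsilon,\delta\in(0,1)$. From
$$n=d\cdot\mathrm{poly}(k)\cdot\varepsilon^{-2}\log(2/\delta)$$
samples of Definition 1, one can compute vectors $w_1,\dots,w_k$ that, with probability at least $1-\delta$, satisfy $\sum_i\|w_i-w_i^\star\|^2\le\varepsilon^2$ after relabeling. The running time is $\mathrm{poly}(d,k,1/\varepsilon,\log(1/\delta))+2^{O(k)}$.

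The proof also recovers their local convergence theorem. Throughout, set
$$r=\frac{c}{12C},\qquad D(W)=\max_i\|w_i-w_i^\star\|\quad\text{for }W=(w_1,\dots,w_k).$$

**Theorem 1.2 (Local Convergence).** Suppose we are also given a warm start $W^{(0)}$, independent of the samples, with $D(W^{(0)})\le r$. Then the accuracy, confidence, and sample bound of Theorem 1.1 can be achieved in time
$$d^2\cdot\mathrm{poly}(k)\cdot\varepsilon^{-2}\log^2(2/\varepsilon)\log(2/\delta).$$

These statements imply Theorems 1.1 and 1.2 of [KMZ26]. In particular, the warm start required there has Frobenius error $1/\mathrm{poly}(k)$, which is smaller than $r$.

**Remark 1.3 (Comparison of the Proofs).** The proof in [KMZ26] needs a lower bound on total variation distance, a stability bound for the Hessian of the likelihood, a sampler for conditioned Gaussians, and an analysis of restarted gradient descent. It also invokes the main theorem of [GM24]. Here one contraction inequality (Lemma B.3) replaces the first four components, and the warm start is proved directly. Only textbook facts are quoted. Our algorithm is different from theirs, so we do not reprove their intermediate results about the likelihood.

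The result of [Zho26] is faster in $k$ than Theorem 1.1 and covers more models. Its proof takes about a hundred pages, and its stated sample bound is polynomial rather than near-linear in $d$.

**Organization.** Section 2 explains the argument, Section 3 records where its ideas come from, and Section 4 poses a question. The appendices contain the complete proofs.

## 2 Technical Overview

### 2.1 Ingredient I: Probes

Weighting a sample by $L_v(x)=\exp(\langle v,x\rangle-\|v\|^2/2)$ shifts the covariate distribution to $\mathcal N(v,I_d)$. Define the *probe* at $v$ by
$$G(v)=\mathbb E\big[L_v(x)\,(x-v)\,y\big].$$
By Stein's identity, $G(v)$ is the average of the regressors, each weighted by its probability of attaining the maximum under the shifted distribution. The weights inflate the variance by $e^{O(\|v\|^2)}$, so shifts of length $O(\sqrt{\log k})$ cost only a factor $\mathrm{poly}(k)$ in samples.

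### 2.2 Ingredient II: Isolation

Suppose $u$ is within $r$ of $w_i^\star$. By separability, the shift $tu$ gives response $i$ a lead of order $t$ over every other response. Hence $G(tu)$ is within $ke^{-\Omega(t^2)}$ of $w_i^\star$, up to a constant factor. Thus $u$ only needs constant accuracy, however accurate we want the answer to be.

### 2.3 From Probes to Local Convergence

Removing the bias of a probe by increasing $t$ costs a large power of $1/\varepsilon$. To get the rate $\varepsilon^{-2}$, we keep $t=O(\sqrt{\log k})$ and estimate the bias by simulation. Let $G_W$ be the probe of the model with parameters $W$, and let $v_i=tw_i^{(0)}$. The bias in that model is $G_W(v_i)-w_i$, which suggests the update
$$w_i\ \leftarrow\ w_i+G(v_i)-G_W(v_i)\qquad\text{for all }i\in[k].\tag{1}$$
Run both models on the same $(x,\xi)$. Only the rare outcomes on which response $i$ loses contribute to the difference of their biases, and the contribution is proportional to $D(W)$. As a result, (1) halves the error.

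### 2.4 Completing the Algorithm

1. Find a subspace of dimension at most $k$ that passes near every regressor.
2. Estimate $G(tu)$ for all $u$ in a grid of constant accuracy in this subspace.
3. Repeat $k$ times: output a longest remaining estimate $q$, and delete every estimate $q'$ with $\langle q'-q,q'\rangle<c/2$.
4. Refine the outputs by iterating (1).

After Step 2, every estimate is near the convex hull of the regressors, and every regressor is near an estimate. Step 3 extracts the vertices using only these two properties, so no statistical test is needed to reject bad grid points.

## 3 Related Works

**Learning with Self-Selection Biases.** Searching a spectrally computed subspace, and recovering the longest regressor first, are ideas of [CDIZ23]. So is a matrix inequality of the form (4), which they prove by smoothing the maximum. Gaitonde and Mossel [GM24] showed that conditioning on a large projection of $x$ along a good guess isolates one regressor, and deduced that each regressor wins with probability $1/\mathrm{poly}(k)$. Lemma B.2 is their observation with a mean shift in place of conditioning, and Lemma B.4 is a short proof of the subspace step from these two papers. Selecting and pruning candidates also appears in [GM24], based on tests of conditional moments.

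The closest precedent for our local step is the restricted least-squares routine of [Zho26]. It regresses on an isolating event and already works from a warm start of constant radius.

**Gradient Estimation and Polytopes.** Ioannidis and Montanari [IM17] estimated the mean gradient under $\mathcal N(v,I_d)$ from standard Gaussian covariates in order to learn combinations of sigmoids. Our probe is the same quantity. It acts as an approximate linear optimization oracle for the convex hull of the regressors. Bhattacharyya, Kannan, and Kumar [BKK23] study the recovery of vertices from such oracles.

**Estimation by Simulation.** Matching observed and simulated averages is McFadden's method of simulated moments [McF89], and (1) is an iterative bias correction in the style of Kuk [Kuk95]. Our contribution is the combination of these tools, together with the contraction and selection arguments of Lemmas B.3 and B.5.

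## 4 Conclusion and Discussion

Once the relevant subspace is known, reweighted first moments suffice both to locate the regressors and to refine them. The grid in Step 2 is the only source of superpolynomial running time.

**Open Problem.** *Can polynomially many adaptively chosen probes replace the grid?* This could give a comparably short proof of the polynomial running time of [Zho26] for Definition 1.

## References

- [BKK23] C. Bhattacharyya, R. Kannan, and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.
- [CDIZ23] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. STOC 2023. arXiv:2205.03246.
- [FJ72] R. Fair and D. Jaffee. Methods of estimation for markets in disequilibrium. *Econometrica* 40, 1972.
- [GM24] J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv:2402.14229.
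- [IM17] S. Ioannidis and A. Montanari. Learning combinations of sigmoids through gradient estimation. arXiv:1708.06678.
- [KMZ26] A. Kalavasis, A. Mehrotra, and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases. COLT 2026. Full version: arXiv:2504.07133.
- [Kuk95] A. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. *J. Royal Statistical Society B* 57, 1995.
- [McF89] D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57, 1989.
- [Roy51] A. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers* 3, 1951.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- [Zho26] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.

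## A Preliminaries and Notation

Vector norms are Euclidean, matrix norms are spectral, and $\mathrm{poly}(k)$ means $(2k)^{O(1)}$. We count operations on real numbers. Elementary functions and Gaussian draws have unit cost, and symmetric eigendecomposition takes polynomial time.

For parameters $W$, write $y_j^W=\langle w_j,x\rangle+\xi_j$ and $y^W=\max_jy_j^W$. Ties have probability zero. Let $\mathcal E_i^W$ be the event that $y_i^W$ is positive and exceeds every other $y_j^W$. We omit $W$ when it is the true parameter. Note that $D(W)\le r$ implies $\|w_j\|\le2C$ for all $j$.

We write $\Pr_v$ and $\mathbb E_v$ when $x\sim\mathcal N(v,I_d)$, with $\xi$ unchanged. Then
$$\mathbb E_v[Z]=\mathbb E[L_vZ],\qquad \mathbb E[L_v^m]=e^{m(m-1)\|v\|^2/2}.$$
Stein's identity states that $\mathbb E_v[(x-v)f(x)]=\mathbb E_v[\nabla f(x)]$ for Lipschitz $f$.

Sampling error is handled by two routine facts, proved in Appendix C.

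**Fact A.1 (Median of Means).** Let $Z$ be a random vector in $\mathbb R^d$ with $\mathbb E\|Z\|^2\le\sigma^2$, and let $0<\eta\le\sigma$. From $n=O(\sigma^2\eta^{-2}\log(2/\delta))$ independent copies, one can estimate $\mathbb EZ$ within $\eta$, with probability at least $1-\delta$, in time $O(nd)$.

**Fact A.2 (A Weighted Covariance).** Let $y_+=\max\{y,0\}$, $M=\mathbb E[y_+^2(xx^\top-I)]$, and $\gamma\in(0,1)$. From $n=O(k\gamma^{-4}(d+\log(2/\delta)))$ samples, one can compute in time $O(nd^2)$ a symmetric matrix $\widehat M$ such that $\|\widehat M-M\|\le\gamma$ with probability at least $1-\delta$.

## B Proofs of Theorems 1.1 and 1.2

### B.1 Probes and Isolation

Let $G_W(v)=\mathbb E_v[(x-v)y^W]$.

**Lemma B.1 (Probes).** Suppose $\|w_j\|\le2C$ for all $j$. For every $v$,
$$G_W(v)=\sum_j\Pr\nolimits_v\big[y^W=y_j^W\big]\,w_j .$$
For $\eta\in(0,1)$, this vector can be estimated within $\eta$, with probability at least $1-\delta$, from
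$$n=dk\,e^{O(1+\|v\|^2)}\eta^{-2}\log(2/\delta)$$
unshifted samples $(x,y^W)$, in time $O(nd)$.

*Proof.* For fixed $\xi$, the map $x\mapsto y^W$ is Lipschitz, with gradient $w_j$ wherever $j$ is the unique maximizer. Stein's identity gives the formula.

Next, $G_W(v)=\mathbb EZ$ for $Z=L_v(x)(x-v)y^W$. We have $\mathbb E|y^W|^6\le\sum_j\mathbb E|y_j^W|^6=O(k)$, so Hölder's inequality gives
$$\mathbb E\|Z\|^2\le\big(\mathbb EL_v^6\cdot\mathbb E\|x-v\|^6\cdot\mathbb E|y^W|^6\big)^{1/3}\le e^{5\|v\|^2}\cdot O(d+\|v\|^2)\cdot k .$$
Apply Fact A.1. ∎

Separability enters the proof through one inequality. Put $w_0^\star=0$, and take $i\in[k]$ and $j\in\{0,\dots,k\}$ with $j\ne i$. If $a$ and $u$ are within $r$ of $w_i^\star$, and $b$ is within $r$ of $w_j^\star$, then
$$\langle a-b,u\rangle\ \ge\ \langle w_i^\star-w_j^\star,w_i^\star\rangle-r\|w_i^\star-w_j^\star\|-2r\|u\|\ \ge\ c-6Cr\ =\ \frac c2.\tag{2}$$

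**Lemma B.2 (Isolation).** If $D(W)\le r$, $\|u-w_i^\star\|\le r$, and $t\ge0$, then
$$\Pr\nolimits_{tu}[\mathcal E_i^W]\ge1-ke^{-r^2t^2}.$$

*Proof.* Put $w_0=0$ and $y_0^W=0$. Under $\Pr_{tu}$, each of the $k$ differences $y_i^W-y_j^W$ with $j\in\{0,\dots,k\}\setminus\{i\}$ is Gaussian. Its mean is at least $tc/2$ by (2), and its variance is at most $(4C)^2+2\le18C^2$. It is therefore nonpositive with probability at most $e^{-t^2c^2/(144C^2)}=e^{-r^2t^2}$. Take a union bound. ∎

Any two regressors are at distance at most $2C$, so the two lemmas give
$$\|G(tu)-w_i^\star\|\le2Ck\,e^{-r^2t^2}\qquad\text{whenever }\|u-w_i^\star\|\le r.\tag{3}$$

### B.2 Local Convergence

**Lemma B.3 (Contraction).** Let $t=A\sqrt{\log 2k}$ for a sufficiently large constant $A=A(c,C)$. If $D(W)\le r$, $\|u-w_i^\star\|\le r$, and $v=tu$, then
$$\big\|w_i+G(v)-G_W(v)-w_i^\star\big\|\le\tfrac12D(W).$$

*Proof.* Define both models on the same $(x,\xi)$. We have $\mathbb E_v[(x-v)y_i^W]=w_i$ and $\mathbb E_v[(x-v)y_i]=w_i^\star$. Hence the vector to be bounded equals
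$$\mathbb E_v[(x-v)R],\qquad\text{where}\quad R=(y-y_i)-(y^W-y_i^W).$$
Its norm is at most $(\mathbb E_vR^2)^{1/2}$, by Cauchy–Schwarz applied to its inner product with each unit vector.

First, $R$ vanishes on $\mathcal E_i\cap\mathcal E_i^W$. By Lemma B.2, $\Pr_v[R\ne0]\le2ke^{-r^2t^2}$.

Second, $|R|\le2\max_j|\langle w_j-w_j^\star,x\rangle|$. Under $\Pr_v$, each of these $k$ inner products has $L^4$ norm at most $(\|v\|+2)D(W)\le2(Ct+1)D(W)$. Therefore $(\mathbb E_vR^4)^{1/4}\le4k^{1/4}(Ct+1)D(W)$.

By Cauchy–Schwarz again,
$$(\mathbb E_vR^2)^{1/2}\le\big(\mathbb E_vR^4\cdot\Pr\nolimits_v[R\ne0]\big)^{1/4}\le4(Ct+1)\big(2k^2e^{-r^2t^2}\big)^{1/4}D(W).$$
For large $A$, the coefficient of $D(W)$ is at most $1/2$ for all $k\ge1$. ∎

*Proof of Theorem 1.2.* Take $t$ from Lemma B.3 and set
$$v_i=tw_i^{(0)},\qquad\rho=\min\{r,\varepsilon/\sqrt k\},\qquad T=\lceil\log_2(2r/\rho)\rceil .$$
Estimate each $G(v_i)$ once from the data. Then perform $T$ rounds of (1), estimating each $G_W(v_i)$ from freshly simulated samples of the current model. Make each of these $k(T+1)$ estimates by Lemma B.1, with accuracy $\rho/8$ and failure probability $\delta/(k(T+1))$.

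As long as the estimates are accurate and $D(W^{(\ell)})\le r$, Lemma B.3 gives
$$D(W^{(\ell+1)})\le\tfrac12D(W^{(\ell)})+\rho/4\le r .$$
Thus the hypotheses of both lemmas hold up to the first inaccurate estimate. By a union bound, all estimates are accurate with probability at least $1-\delta$. In that case $D(W^{(T)})\le2^{-T}r+\rho/2\le\rho$, so the total squared error is at most $k\rho^2\le\varepsilon^2$.

Since $\|v_i\|^2=O(\log2k)$, each estimate uses $d\cdot\mathrm{poly}(k)\,\varepsilon^{-2}\log(2T/\delta)$ samples, at a cost of $O(dk)$ operations each. With $T=O(\log(2k/\varepsilon))$, this gives the running time. Only the $k$ estimates of $G(v_i)$ use real data. To remove $T$ from their sample bound, give them failure probability $\delta/(2k)$ each, and give the simulated estimates $\delta/(2kT)$ each. The union bound and the running time are unaffected. ∎

### B.3 The Warm Start

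**Lemma B.4 (Subspace).** From $d\cdot\mathrm{poly}(k)\log(2/\delta)$ samples, one can compute in polynomial time a subspace $U$ of dimension at most $k$ that, with probability at least $1-\delta$, is within $r/2$ of every $w_i^\star$.

*Proof.* If $d\le k$, take $U=\mathbb R^d$. Otherwise consider the matrix $M$ of Fact A.2. For a unit vector $a$, write $x=ga+x'$, where $g\sim\mathcal N(0,1)$ is independent of $(x',\xi)$. If $a$ is orthogonal to all regressors, then $y$ does not depend on $g$, and $Ma=0$. Thus $M$ has rank at most $k$.

For an arbitrary unit vector $a$, fix $(x',\xi)$ and regard $y_+^2$ as a function $\psi(g)$. It is convex and piecewise quadratic, with $\psi''=2\langle w_i^\star,a\rangle^2$ wherever $\mathcal E_i$ holds. Integrating by parts twice gives
$$\mathbb E_g[(g^2-1)\psi(g)]=\mathbb E_g[g\psi'(g)]\ge\mathbb E_g[\psi''(g)],$$
where the inequality holds because the finitely many jumps of $\psi'$ are upward. Averaging over $(x',\xi)$ yields
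$$a^\top Ma\ge2\sum_i\Pr[\mathcal E_i]\,\langle w_i^\star,a\rangle^2.\tag{4}$$

To bound the coefficients, take $v=r^{-1}\sqrt{\log2k}\;w_i^\star$. By Lemma B.2 and Cauchy–Schwarz,
$$\tfrac12\le\Pr\nolimits_v[\mathcal E_i]=\mathbb E[L_v\mathbf 1_{\mathcal E_i}]\le e^{\|v\|^2/2}\Pr[\mathcal E_i]^{1/2}.$$
Hence $\Pr[\mathcal E_i]\ge p:=\frac14(2k)^{-C^2/r^2}$.

Apply Fact A.2 with $\gamma=pr^2/4$, and let $U$ be spanned by eigenvectors for the $k$ largest eigenvalues of $\widehat M$. By Weyl's inequality, the remaining eigenvalues are at most $\gamma$. Every unit vector $a\perp U$ therefore satisfies
$$2p\langle w_i^\star,a\rangle^2\le a^\top Ma\le a^\top\widehat Ma+\gamma\le2\gamma,$$
that is, $|\langle w_i^\star,a\rangle|\le r/2$. ∎

**Lemma B.5 (Selecting the Vertices).** Let $0<\eta\le r^2/(6C)$. Let $Q$ be a finite set of points, each within $\eta$ of $\mathrm{conv}\{w_1^\star,\dots,w_k^\star\}$, and suppose each $w_i^\star$ is within $\eta$ of some $q_i\in Q$. Repeat $k$ times: output a longest remaining point $q$, and delete every $q'$ with $\langle q'-q,q'\rangle<c/2$. After relabeling, the outputs $W$ satisfy $D(W)\le\sqrt{6C\eta}$.

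*Proof.* All points of $Q$ have norm at most $2C$. Suppose inductively that the outputs so far are $(w_j)_{j\in S}$ for some $S\subsetneq[k]$, with $\|w_j-w_j^\star\|\le\sqrt{6C\eta}\le r$. For $i\notin S$ and $j\in S$, inequality (2) gives $\langle q_i-w_j,q_i\rangle\ge c/2$. So every $q_i$ with $i\notin S$ still remains.

Let $q$ be the next output, and let $\bar q$ be a convex combination of the regressors within $\eta$ of $q$. Then $\langle q-\bar q,q\rangle\le2C\eta$, so by averaging some index $i$ satisfies
$$\langle q-w_i^\star,q\rangle\le2C\eta .$$
If $i\in S$, then $\langle q-w_i,q\rangle\le2C\eta+2Cr\le c/3$, and $q$ would have been deleted. Hence $i\notin S$.

Since $q_i$ remains, $\|q\|\ge\|q_i\|\ge\|w_i^\star\|-\eta$, which implies $\|w_i^\star\|^2-\|q\|^2\le2C\eta$. Therefore
$$\|q-w_i^\star\|^2=2\langle q-w_i^\star,q\rangle+\|w_i^\star\|^2-\|q\|^2\le6C\eta .$$
Set $w_i=q$ and add $i$ to $S$. ∎

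### B.4 Completing the Proof

*Proof of Theorem 1.1.* We use three independent batches of samples, and allow failure probability $\delta/3$ for each.

**Step 1 (Subspace and grid).** Compute $U$ from the first batch by Lemma B.4, and fix an orthonormal basis of it. Let $\Gamma$ consist of the points of $U$ that have norm at most $C$ and coordinate vector $\frac{r}{2\sqrt k}z$ with $z$ integral.

Every such $z$ has $\|z\|_1\le K:=\lceil2Ck/r\rceil$. There are at most $2^k\binom{K+k}{k}=2^{O(k)}$ integer vectors with this property, and we list $\Gamma$ by running through them. Projecting $w_i^\star$ onto $U$ and rounding its coordinates toward zero gives a point $u_i\in\Gamma$ with $\|u_i-w_i^\star\|\le r$.

**Step 2 (Probing).** Set $\eta=r^2/(6C)$ and $t=r^{-1}\sqrt{\log(4Ck/\eta)}$. From the second batch, estimate $G(tu)$ for every $u\in\Gamma$, with accuracy $\eta/2$ and failure probability $\delta/(3|\Gamma|)$. The same samples serve all $u$. Since $\|tu\|^2=O(\log2k)$ and $\log|\Gamma|=O(k)$, Lemma B.1 requires $d\cdot\mathrm{poly}(k)\log(2/\delta)$ samples.

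**Step 3 (Selection).** By Lemma B.1, every estimate is within $\eta$ of the convex hull of the regressors. By (3), $\|G(tu_i)-w_i^\star\|\le\eta/2$, so the estimate for $u_i$ is within $\eta$ of $w_i^\star$. Lemma B.5 now produces $W^{(0)}$ with $D(W^{(0)})\le r$ after relabeling. If the list runs out, an earlier step has failed, and we may return anything.

**Step 4 (Refinement).** Apply Theorem 1.2 to $W^{(0)}$ and the third batch.

This proves the accuracy, confidence, and sample bounds. Steps 1–3 take time $2^{O(k)}P$ with $P=\mathrm{poly}(d,k,\log(2/\delta))$. By $ab\le a^2+b^2$, this is at most $2^{O(k)}+P^2$. Step 4 takes polynomial time. ∎

**Remark B.6.** Step 4 is needed only for the rate $\varepsilon^{-2}$. With $\eta=\min\{r^2,\varepsilon^2/k\}/(6C)$ and the same grid, Steps 1–3 alone reach total squared error $\varepsilon^2$. They then use $d\cdot\mathrm{poly}(k,1/\varepsilon)\log(2/\delta)$ samples and stay within the time bound of Theorem 1.1.

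## C Proofs Deferred from Appendix A

*Proof of Fact A.1.* Let $\mu=\mathbb EZ$, and let $m$ be the least odd integer with $m\ge32\log(1/\delta)$. Form $m$ blocks of $\lceil32\sigma^2/\eta^2\rceil$ copies each. Output the coordinatewise median $\hat\mu$ of the block means $z_1,\dots,z_m$, which takes linear time.

Call block $b$ good if $\|z_b-\mu\|\le\eta/2$. By Chebyshev's inequality, each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3m/4$ blocks are good, except with probability $e^{-m/32}\le\delta$.

In each coordinate, at least $m/2$ block means are at least as far from $\mu$ as $\hat\mu$ is, and at least $m/4$ of those are good. Summing over coordinates gives
$$\frac m4\|\hat\mu-\mu\|^2\le\sum_{b\text{ good}}\|z_b-\mu\|^2\le\frac{m\eta^2}{4}.\qquad∎$$

*Proof of Fact A.2.* For a threshold $B\ge1$, let $h=\min\{y_+^2,B\}$, and let $\widehat M$ be the empirical mean of $h\,(xx^\top-I)$. We have $0\le y_+^2-h\le y^4/B$ and $\mathbb Ey^8=O(k)$. For every unit vector $a$, Cauchy–Schwarz gives
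$$|a^\top(M-\mathbb E\widehat M)a|\le\sqrt{2\,\mathbb Ey^8}\,/B .$$
Choose $B=O(\sqrt k/\gamma)$ so that this is at most $\gamma/2$.

For fixed $a$, the variable $h\,(\langle a,x\rangle^2-1)$ has subexponential norm $O(B)$. Bernstein's inequality [Ver12, Corollary 5.17] therefore gives
$$\Pr\big[|a^\top(\widehat M-\mathbb E\widehat M)a|>\gamma/4\big]\le2e^{-\Omega(n\gamma^2/B^2)}.$$
There is a set $N$ of at most $9^d$ unit vectors such that $\|H\|\le2\max_{a\in N}|a^\top Ha|$ for every symmetric matrix $H$ [Ver12, Lemmas 5.2 and 5.4]. By a union bound over $N$, a sample of size $n=O(B^2\gamma^{-2}(d+\log(2/\delta)))$ gives $\|\widehat M-\mathbb E\widehat M\|\le\gamma/2$ with probability at least $1-\delta$. ∎
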